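\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand\R{\mathbb R}
\newcommand\E{\mathbf E}
\newcommand\cK{\mathcal K}
\newcommand\cL{\mathcal L}
\newcommand\cQ{\mathcal Q}
\newcommand\cN{\mathcal N}
\newcommand\tr{\operatorname{tr}}
\newcommand\ve{\varepsilon}
\newcommand\wh{\widehat}

\begin{document}
\title{An exact criterion for the improvement of least squares under noise with unknown covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $Y=\theta+\eta$ be observed in $\R^d$, $d\ge3$. The law of the centered noise belongs to a family with bounded third moments and uniformly positive definite covariance matrices. We ask when one estimator has smaller quadratic risk than $Y$ for all $\theta$ and all laws of the family. Suppose that the laws have densities and that the family contains the Gaussian law of each of its covariances. We prove that improvement is possible if and only if the closed convex hull of the covariances carries no divergence-free matrix measure that is homogeneous of dimension two. Three explicit results follow. A single pair of linear statistics known to be uncorrelated makes improvement possible, however large the bound on the condition numbers. For noise composed of independent sources with unknown variances, improvement is possible for every bound on the variance ratio if and only if the source directions split into two sets, neither of which spans $\R^d$. The least number of covariance matrices admitting no common improvement is $2d-O(\log d)$, and equals $2d-1$ when $d-1$ is a power of two. Thus any four matrices in dimension three admit one, and some sets of five do not. Applications to periodic regression in continuous time are given.
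\end{abstract}

\section{Introduction}\label{sec:In}

Suppose that a $1$-periodic signal $S\in L_2[0,1]$ is observed over $n$ periods:
\begin{equation}\label{In.1}
dy_t=S(t)\,dt+d\xi_t,\qquad 0\le t\le n .
\end{equation}
The integrals $I_n(f)=\int_0^nf\,d\xi$ are centered and satisfy $\E I_n^2(f)\le\varkappa\int_0^nf^2$ for some $\varkappa<\infty$. In an orthonormal basis $(\phi_j)$ the least squares estimates of the Fourier coefficients $\theta_j$ are $\wh\theta_j=n^{-1}\int_0^n\phi_j\,dy$. The first $d$ of them form a vector
\begin{equation}\label{In.2}
Y=\theta+\eta,\qquad \theta\in\R^d .
\end{equation}
The law $Q$ of $\eta$ is known only to lie in a family $\cQ$. For an estimator $Y-g(Y)$ with a Borel function $g$, put
$$
\Delta_Q(g,\theta)=\E_Q|Y-g(Y)-\theta|^2-\E_Q|Y-\theta|^2 .
$$
We call $Y$ \emph{inadmissible for $\cQ$} if for some $g$ this difference is nonpositive for all $(\theta,Q)\in\R^d\times\cQ$ and negative for at least one pair. The problem is to find the families for which this happens.

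Pchelintsev and Pergamenshchikov \cite{PP}, following \cite{Pch,KPP}, consider conditionally Gaussian noise with an unknown random covariance matrix $\mathbf G$. Assuming that $\tr\mathbf G-\lambda_{\max}(\mathbf G)$ is bounded away from zero, they improve on least squares for all signals in a prescribed ball. The Stein effect proper concerns the whole parameter space, and there the role of the unknown covariance is much less clear.

For one known Gaussian law the answer is $d\ge3$ \cite{St,JS,Be}. Brown extended it to other location families \cite{Br66} and related admissibility to recurrence \cite{Br71}; see \cite{Ro} for recent work on that relation. The radial James--Stein correction is available when the covariance matrix satisfies $\tr\Sigma>2\lambda_{\max}(\Sigma)$ \cite{Bo}. An unknown covariance can also be handled if an independent Wishart estimate of it is observed \cite{BBBCG}, but \eqref{In.2} provides no such estimate. The closest work is that of Brown \cite{Br75} and Shinozaki \cite{Sh}. They treat the companion problem in which the covariance is known and the loss is a sum of squares with uncertain weights. This corresponds to diagonal families below, and the diagonal case of Theorem~\ref{Th.2} should be credited to that work. We know of no earlier necessary and sufficient condition for general noncommuting families.

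The aim of this paper is to give such a condition. Under the assumptions of Section~\ref{sec:No}, Theorem~\ref{Th.1} shows that the only obstruction to improvement is a two-dimensional divergence-free cone with values in the convex hull of the covariances. The criterion can be evaluated, and the trace condition turns out to be far from the general answer. If all that is known is $I\le\Sigma\le\kappa I$, improvement is possible exactly when $\kappa<d-1$. If, in addition, \emph{one} correlation is known to vanish, it is possible for every $\kappa$ and every $d\ge3$. For noise composed of independent sources we prove a converse. These results show that the number of covariance matrices needed to destroy the Stein effect is bounded below by the embedding dimension of real projective space, and that the bound is nearly sharp.

Section~\ref{sec:No} describes the noise families, and Section~\ref{sec:Cr} states the criterion. Section~\ref{sec:St} contains the results for structured covariances, which Section~\ref{sec:Re} applies to the model \eqref{In.1}. Divergence-free cones are studied in Section~\ref{sec:Co}. The main proofs are in Section~\ref{sec:Pr}, and a smoothing lemma is proved in the Appendix.

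\section{Noise families}\label{sec:No}

We take $d\ge3$ throughout and write $\Sigma_Q=\E_Q\eta\eta'$, where the prime denotes transposition. Two conditions will be used.

\medskip
\noindent$\mathbf H_1)$ \emph{Every $Q\in\cQ$ is centered, $\sup_Q\E_Q|\eta|^3<\infty$ and $\inf_Q\lambda_{\min}(\Sigma_Q)>0$.}

\medskip
\noindent$\mathbf H_2)$ \emph{Every $Q\in\cQ$ has a Lebesgue density, and $\cN(0,\Sigma_Q)\in\cQ$.}

\medskip
The second condition is needed only to prove that no improvement exists. Denote by $\cK(\cQ)$ the closed convex hull of $\{\Sigma_Q:Q\in\cQ\}$. Under $\mathbf H_1)$ it is a compact set of positive definite matrices.

Both conditions hold for the Gaussian laws whose covariances lie in a compact set $\cK$ of positive definite matrices. If $\cK$ is convex, they also hold for the family of all conditionally $\cN(0,\mathbf G)$ laws with $\mathbf G\in\cK$ a.s., and then $\cK(\cQ)=\cK$.

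\section{The criterion}\label{sec:Cr}

Let $\cK$ be a compact set of positive definite $d\times d$ matrices, and let $DG$ denote the Jacobian matrix of a vector field $G$. We call $\cK$ \emph{improvable} if there is a smooth field $G:\R^d\setminus\{0\}\to\R^d$ such that
\begin{equation}\label{Cr.1}
G(tx)=t^{-1}G(x),\qquad \tr(\Sigma\,DG(x))>0
\end{equation}
for all $t>0$, $x\ne0$ and $\Sigma\in\cK$. This property passes to compact subsets and to the convex hull. It is unchanged when the matrices are multiplied by positive numbers. By compactness of the unit sphere $\mathbb S$, it is also stable under small perturbations of $\cK$.

Now let $\cK$ be convex. A \emph{$\cK$-cone} is a nonzero locally finite Borel measure $\mu$ on $\R^d$, together with a Borel map $\Sigma(\cdot):\R^d\to\cK$, such that
\begin{equation}\label{Cr.2}
\mu(tB)=t^2\mu(B),\qquad \int\tr\big(\Sigma(x)\,DH(x)\big)\,\mu(dx)=0
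\end{equation}
for all $t>0$, all Borel sets $B$ and all compactly supported $C^1$ fields $H$. The second condition says that the matrix measure $\Sigma(x)\mu(dx)$ has zero divergence. Such objects occur in the theory of stationary varifolds and in continuum mechanics; see \cite{Se}. In the plane, Lebesgue measure with a constant matrix satisfies \eqref{Cr.2}, which accounts for the classical critical dimension.

\begin{theorem}\label{Th.1}
Let $d\ge3$, assume $\mathbf H_1)$ and $\mathbf H_2)$, and put $\cK=\cK(\cQ)$. The following statements are equivalent.
\begin{enumerate}
\item[(i)] $Y$ is inadmissible for $\cQ$.
\item[(ii)] There are a bounded smooth $g$ and $c>0$ such that
$$
\sup_{Q\in\cQ}\Delta_Q(g,\theta)\le-\frac{c}{1+|\theta|^2}\qquad\mbox{for all }\theta\in\R^d .
$$
\item[(iii)] $\cK$ is improvable.
\item[(iv)] There is no $\cK$-cone.
\end{enumerate}
The implications (iv)$\Rightarrow$(iii)$\Rightarrow$(ii)$\Rightarrow$(i) hold under $\mathbf H_1)$ alone.
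\end{theorem}

The estimator in (ii) is $Y-\ve(G*\rho_b)(Y)$. Here $\rho_b$ is a mollifier of large radius $b$, and $\ve$ is small. The James--Stein field $x/|x|^2$ is one candidate for $G$, and under rotational symmetry no other is needed.

\begin{corollary}\label{Co.1}
Suppose that $O\cK O'=\cK$ for all orthogonal $O$. Then $\cK$ is improvable if and only if $\tr\Sigma>2\lambda_{\max}(\Sigma)$ for all $\Sigma\in\cK$. In particular, $\{\Sigma:I\le\Sigma\le\kappa I\}$ is improvable if and only if $\kappa<d-1$.
\end{corollary}

\begin{remark}
Every conditionally Gaussian family described in Section~\ref{sec:No} satisfies the trace condition of \cite{PP}. So the restriction to a ball in that paper cannot be removed under this condition alone, in any dimension.
\end{remark}

\begin{remark}
The criterion also answers the question of \cite{Br75} for an arbitrary compact set $\cK$ of positive definite loss matrices. If $Y\sim\cN(\theta,I)$ and the loss is $(\cdot)'L(\cdot)$, the risk difference is $-2\E\,\eta'Lg(Y)+\E\,g(Y)'Lg(Y)$. The last term is comparable to $\E|g(Y)|^2$. The proof of Theorem~\ref{Th.1}, with $L$ in place of $\Sigma$ in the traces, shows that $Y$ can be improved simultaneously for all $L\in\cK$ if and only if $\cK$ is improvable.
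\end{remark}

\section{Structured covariances}\label{sec:St}

A set of symmetric matrices has an \emph{uncorrelated pair} if there are nonzero $w,z\in\R^d$ with $w'\Sigma z=0$ for every $\Sigma$ in the set. This depends only on the linear span of the set.

\begin{theorem}\label{Th.2}
For $d\ge3$, every compact set of positive definite matrices with an uncorrelated pair is improvable.
\end{theorem}

All the other correlations may be unknown, and the bound on the condition numbers may be arbitrarily large.

For the converse we use a notion from phase retrieval \cite{BCE}. Vectors $v_1,\dots,v_N$ have the \emph{complement property} if, whenever they are split into two sets, at least one of the sets spans $\R^d$. Since $w'v_kv_k'z=(w'v_k)(z'v_k)$, this means exactly that $\{v_kv_k'\}$ has no uncorrelated pair.

\begin{theorem}\label{Th.3}
Let $d\ge3$ and let $v_1,\dots,v_N$ have the complement property. Then there is $\ve>0$, depending only on these vectors, for which the following holds. If for each $k$ some positive multiple of an element of $\cK$ lies within $\ve$ of $v_kv_k'$ in operator norm, then $\cK$ is not improvable.
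\end{theorem}

Consider noise $\eta=\sum_k\sigma_k\zeta_kv_k$, where the directions $v_k$ are known and span $\R^d$, the $\zeta_k$ are independent and standardized, and $1\le\sigma_k^2\le\kappa$. Its covariances form the set
$$
\cK_\kappa=\Big\{\sum_{k=1}^Ns_kv_kv_k':\ 1\le s_k\le\kappa\Big\}.
$$

\begin{corollary}\label{Co.2}
Let $d\ge3$. If the vectors $v_k$ do not have the complement property, then $\cK_\kappa$ is improvable for every $\kappa$. If they have it, there is $\kappa_*\in(1,\infty)$ such that $\cK_\kappa$ is improvable if and only if $\kappa<\kappa_*$.
\end{corollary}

Next, let $m(d)$ be the least size of a finite set of positive definite $d\times d$ matrices that is not improvable. By Theorem~\ref{Th.1}, it is the least number of centered nondegenerate Gaussian laws for which $Y$ is admissible. Let $e(d)$ be the least dimension of a Euclidean space in which the projective space $\R\mathrm P^{d-1}$ embeds smoothly.

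\begin{theorem}\label{Th.4}
Let $d\ge3$. Every compact set of positive definite matrices whose linear span has dimension at most $e(d)$ is improvable, and
$$
e(d)+1\le m(d)\le 2d-1 .
$$
Consequently $m(d)=2d-O(\log d)$, and $m(d)=2d-1$ if $d-1$ is a power of two.
\end{theorem}

In particular $m(3)=5$: any four covariance matrices in dimension three admit a common improvement because the projective plane does not embed in $\R^3$. In that dimension all linear covariance models can be classified.

\begin{corollary}\label{Co.3}
Let $\cL$ be a linear space of symmetric $d\times d$ matrices that contains a positive definite matrix. Suppose that $d=3$, or that $d\ge3$ and $\cL$ is spanned by matrices of rank one. Then all compact sets of positive definite matrices in $\cL$ are improvable if and only if $\cL$ has an uncorrelated pair.
\end{corollary}

\begin{remark}
We do not determine $m(d)$ exactly for the remaining dimensions. The field in Theorem~\ref{Th.2} comes from a separation argument, so its gain is not explicit and may be small. The field can, however, be sought among rational functions. Replace $G$ by its odd part and approximate it in $C^1(\mathbb S)$ by odd polynomials. This shows that \eqref{Cr.1} has a solution $P(x)/|x|^{2k}$, with $P$ a homogeneous polynomial field of degree $2k-1$, whenever it has a solution at all. For each $k$ the constraints on $P$ are linear.
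\end{remark}

\section{Regression in continuous time}\label{sec:Re}

Return to \eqref{In.1}. As in \cite{PP}, let $\wh S_\gamma=\sum_j\gamma(j)\wh\theta_j\phi_j$ be a weighted least squares estimate, with finitely many nonzero deterministic weights and $\gamma(1)=\dots=\gamma(d)=1$. A \emph{block correction} of it is
$$
S^*=\wh S_\gamma-\sum_{j=1}^dg_j(Y)\phi_j .
$$
By Parseval's identity, $\E\|S^*-S\|^2-\E\|\wh S_\gamma-S\|^2=\Delta_Q(g,\theta)$. The trigonometric basis is ordered as $1,\sqrt2\cos2\pi t,\sqrt2\sin2\pi t,\sqrt2\cos4\pi t,\dots$

\begin{corollary}\label{Co.4}
In each of the following cases one block correction has strictly smaller risk than $\wh S_\gamma$ for every $S\in L_2[0,1]$ and every noise in the family.
\begin{enumerate}
\item[(a)] The basis is trigonometric, $d\ge3$ and $n\ge1$. The noises have wide-sense stationary increments, and $\mathbf H_1)$ holds for the first three coefficients.
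\item[(b)] The basis is trigonometric, $d\ge4$ and $n\ge n_0(a_{\max})$. The noises are the Ornstein--Uhlenbeck--L\'evy processes $d\xi_t=a\xi_tdt+du_t$, $\xi_0=0$, with $-a_{\max}\le a\le0$. The centered L\'evy processes $u$ have $\E u_1^2$ bounded away from zero and $\E u_1^4$ bounded.
\item[(c)] The basis is the Haar basis, $d\ge3$ and $n\ge1$. The noises are $d\xi_t=\sigma(t)dw_t$, where $w$ is a Brownian motion and $\sigma$ is deterministic with $1\le\sigma^2\le\kappa<\infty$.
\end{enumerate}
In contrast, take the noises in (c) with the trigonometric basis. For every $d\ge3$ there is $\kappa(d)<\infty$ such that no block correction dominates $\wh S_\gamma$ when $\kappa\ge\kappa(d)$.
\end{corollary}

\begin{remark}
The last statement concerns block corrections only. An estimator using the entire path could recover $\sigma$ from the quadratic variation.
\end{remark}

\section{Properties of divergence-free cones}\label{sec:Co}

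In this section $\cK$ is a compact convex set of positive definite matrices. The letters $c$ and $C$ denote positive constants that may change from line to line.

\begin{proposition}\label{Pr.1}
If $\cK$ is not improvable, then a $\cK$-cone exists.
\end{proposition}

\begin{proof}
As $G$ runs over the smooth fields homogeneous of degree $-1$, the functions $(\Sigma,\omega)\mapsto\tr(\Sigma\,DG(\omega))$ form a linear subspace of $C(\cK\times\mathbb S)$. By assumption it misses the open convex cone of strictly positive functions. The Hahn--Banach and Riesz theorems give a probability measure $\pi$ on $\cK\times\mathbb S$ that annihilates this subspace. Define
$$
\int f\,d\mu=\int\!\!\int_0^\infty f(r\omega)\,r\,dr\,d\pi,\qquad \Sigma(r\omega)=\E_\pi(\Sigma\mid\omega)\in\cK .
$$
Then $\mu$ is locally finite and $\mu(tB)=t^2\mu(B)$.

Let $H$ be a smooth field with compact support in $\R^d\setminus\{0\}$. The field $G(x)=\int_0^\infty H(rx)\,dr$ is smooth and homogeneous of degree $-1$, and $DG(\omega)=\int_0^\infty DH(r\omega)\,r\,dr$. Therefore
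$$
\int\tr(\Sigma(x)DH(x))\,d\mu=\int\tr(\Sigma\,DG(\omega))\,d\pi=0 .
$$
If the support of $H$ contains the origin, cut $H$ off smoothly between the radii $r$ and $2r$. The error is at most $Cr^{-1}\mu(|x|\le2r)=O(r)$, so the identity persists. Mollification extends it to $C^1$ fields.
\end{proof}

The next argument is the logarithmic cutoff familiar from planar admissibility \cite{JS,Br71}.

\begin{proposition}\label{Pr.2}
Suppose that a $\cK$-cone exists. Then there are no $C^1$ field $F$ on $\R^d$ and continuous function $q>0$ such that
\begin{equation}\label{Co.eq1}
2\tr(\Sigma\,DF)\ge q\ge|F|^2\qquad\mbox{for all }\Sigma\in\cK .
\end{equation}
\end{proposition}

\begin{proof}
Assume \eqref{Co.eq1}, and let $\psi$ be smooth with compact support. Applying \eqref{Cr.2} to $\psi^2F$ gives
$$
\int\psi^2q\,d\mu\le-4\int\psi\,(\nabla\psi)'\Sigma(x)F\,d\mu
\le C\Big(\int\psi^2q\,d\mu\Big)^{1/2}\Big(\int|\nabla\psi|^2d\mu\Big)^{1/2}.
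$$
Take $\psi=\chi(\ln|x|/\ln R)$, where $\chi$ is smooth, equals $1$ on $(-\infty,1]$ and vanishes on $[2,\infty)$. Since $\mu(|x|\le r)=cr^2$, we obtain
$$
\int_{|x|\le R}q\,d\mu\le\frac{C}{\ln^2R}\int_R^{R^2}\frac{dr}{r}=\frac{C}{\ln R}.
$$
Letting $R\to\infty$ contradicts $q>0$ and $\mu\ne0$.
\end{proof}

\begin{proposition}\label{Pr.3}
The measure of a $\cK$-cone is positive on every nonempty open set.
\end{proposition}

\begin{proof}
We use a barrier of the kind in Hopf's maximum principle. After scaling we may assume $\lambda I\le\Sigma\le I$ on $\cK$, with $\lambda>0$. Suppose that $\mu(|x-z|<r)=0$, and fix $R>r$. Put $h(x)=(R^2-|x-z|^2)_+$ and $H(x)=-h^p(x)(x-z)$ with $p\ge2$. Then
$$
\tr(\Sigma\,DH)\ge h^{p-1}\big(2p\lambda|x-z|^2-dR^2\big).
$$
For large $p$ the right side is positive on $\{r\le|x-z|<R\}$. By \eqref{Cr.2} this set has measure zero. As $R$ is arbitrary, $\mu=0$, a contradiction.
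\end{proof}

\begin{proposition}\label{Pr.4}
If $d=3$ and $\Sigma_{12}=0$ for all $\Sigma\in\cK$, then there is no $\cK$-cone.
\end{proposition}

\begin{proof}
Again let $\lambda I\le\Sigma\le I$ on $\cK$, and suppose that a cone exists. Convolve $\mu$ and $\Sigma(x)\mu(dx)$ with a smooth probability density supported in the ball of radius $\delta<1$. This gives a smooth function $\alpha\ge0$ and a smooth symmetric matrix field $A$ with $\lambda\alpha I\le A\le\alpha I$. As $A$ has zero divergence and $A_{12}=0$,
\begin{equation}\label{Co.eq2}
\partial_iA_{ii}+\partial_3A_{i3}=0,\qquad |A_{i3}|\le A_{ii}/\lambda,\qquad i=1,2 .
\end{equation}
These are two transport equations with finite speed of propagation.

For $u\in\R^2$ and an interval $J$, put $b(u;J)=\int_J\alpha(u,s)\,ds$. Write $J^t$ for $J$ enlarged by $t$ at each end. By \eqref{Co.eq2}, for either choice of sign, the function
$$
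t\longmapsto\int_{J^{t/\lambda}}A_{11}(u_1\pm t,u_2,s)\,ds,\qquad t\ge0,
$$
is nondecreasing. Indeed, its derivative is a sum over the two endpoints of terms $A_{11}/\lambda\pm A_{13}$. The same holds for $A_{22}$ in the second coordinate. Moving along one coordinate at a time and using $\lambda\alpha\le A_{ii}\le\alpha$, we get
\begin{equation}\label{Co.eq3}
b(u;J)\le\lambda^{-2}\,b\big(v;J^{|u-v|_1/\lambda}\big),\qquad u,v\in\R^2,
\end{equation}
where $|\cdot|_1$ is the $\ell_1$ norm.

Let $U=\{u:|u|_1<\lambda/4\}\times(1,2)$ and $U_k=4^{-k}U$. Proposition~\ref{Pr.3} gives $\mu(U)>0$, and homogeneity gives $\mu(U_k)=16^{-k}\mu(U)$. Fix an integer $p$. The sets $U_k$ are open, so we can take $\delta$ small enough that
$$
\int_{U_k}\alpha\,dx\ge\mu(U_k)/2,\qquad 0\le k<p .
$$
The cross-section of $U_k$ has area $16^{-k}\lambda^2/8$. It therefore contains a point $u$ with $b(u;4^{-k}(1,2))\ge c$, where $c>0$ is independent of $k$, $p$ and $\delta$. By \eqref{Co.eq3},
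$$
b\big(0;4^{-k}(3/4,9/4)\big)\ge\lambda^2c,\qquad 0\le k<p .
$$
These intervals are disjoint, and so $b(0;[0,3])\ge\lambda^2cp$. Using \eqref{Co.eq3} once more, we find $b(v;[-1,4])\ge\lambda^4cp$ whenever $|v|_1\le\lambda$. Integration over these $v$ yields
$$
2\lambda^6cp\le\int_{|x|\le5}\alpha\,dx\le\mu(|x|\le6).
$$
This is impossible for large $p$.
\end{proof}

\section{Proofs}\label{sec:Pr}

We write $\varphi_\Sigma$ for the density of $\cN(0,\Sigma)$.

\subsection{Proof of Theorem \ref{Th.1}}

Proposition~\ref{Pr.1} gives (iv)$\Rightarrow$(iii). Under (iii), take the field $F$ of Lemma~\ref{Le.A}. Then
$$
\Delta_Q(\ve F,\theta)=-2\ve\,\E_Q\eta'F(\theta+\eta)+\ve^2\E_Q|F(\theta+\eta)|^2\le\frac{-2\ve c_1+\ve^2c_2}{1+|\theta|^2}.
$$
The choice $\ve=c_1/c_2$ proves (ii), which clearly implies (i).

Assume (i), and let $Y-g(Y)$ dominate $Y$. All laws in $\cQ$ have densities, so $g\ne0$ on a set of positive Lebesgue measure. Fix $\Sigma=\Sigma_Q$ and use the law $\cN(0,\Sigma)\in\cQ$. Domination and the triangle inequality give $|g|^2*\varphi_\Sigma\le4\tr\Sigma$ everywhere. Thus $g*\varphi_\Sigma$ is smooth, and it is bounded together with its first derivatives. Differentiating the Gaussian density shows that
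$$
\E\,\eta'g(\theta+\eta)=\tr\big(\Sigma\,D(g*\varphi_\Sigma)(\theta)\big).
$$
The domination inequality therefore reads
$$
2\tr\big(\Sigma\,D(g*\varphi_\Sigma)\big)\ge|g|^2*\varphi_\Sigma .
$$

Choose $\Lambda$ larger than all eigenvalues of all matrices in $\cK$, and convolve this inequality with $\varphi_{\Lambda I-\Sigma}$. We obtain $2\tr(\Sigma\,DF)\ge q$, where
$$
F=g*\varphi_{\Lambda I},\qquad q=|g|^2*\varphi_{\Lambda I}>0 .
$$
These functions do not depend on $\Sigma$, so the inequality extends to all $\Sigma\in\cK$. Jensen's inequality gives $q\ge|F|^2$. Now Proposition~\ref{Pr.2} implies (iv). \qed

\subsection{Proof of Corollary \ref{Co.1}}

If $G$ satisfies \eqref{Cr.1}, so does $O'G(Ox)$. The average of these fields over the orthogonal group has the form $\beta x/|x|^2$. For this field \eqref{Cr.1} says that
$$
\beta(\tr\Sigma-2\omega'\Sigma\omega)>0,\qquad\omega\in\mathbb S,\ \Sigma\in\cK .
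$$
Averaging over $\omega$ shows that $\beta>0$, and the stated condition follows. Conversely, under that condition $x/|x|^2$ satisfies \eqref{Cr.1}. Finally, the minimum of $\tr\Sigma-2\lambda_{\max}(\Sigma)$ over $I\le\Sigma\le\kappa I$ is $d-1-\kappa$. \qed

\subsection{Proof of Theorem \ref{Th.2}}

We may assume that $\cK$ is convex. The vectors of an uncorrelated pair are linearly independent, because the matrices are positive definite. Let $T$ be a $3\times d$ matrix of rank three whose first two rows are $w'$ and $z'$. The set $T\cK T'$ is improvable by Propositions~\ref{Pr.1} and~\ref{Pr.4}.

Let $\cQ=\{\cN(0,\Sigma):\Sigma\in\cK\}$. Apply Lemma~\ref{Le.A} in $\R^3$ to the laws of $T\eta$, and put $g(y)=\ve T'F(Ty)$. Then
$$
\Delta_Q(g,\theta)\le\frac{-2\ve c_1+\ve^2\|T\|^2c_2}{1+|T\theta|^2},
$$
which is negative for small $\ve$. So $Y$ is inadmissible for $\cQ$, and Theorem~\ref{Th.1} shows that $\cK$ is improvable. \qed

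\subsection{Proof of Theorem \ref{Th.3}}

The idea is that $v_k'G$ would be almost nondecreasing in the direction $v_k$ for every $k$. As with monotone operators, such a field is bounded by its averages over large sets. This is incompatible with homogeneity of degree $-1$.

Suppose that $G$ satisfies \eqref{Cr.1}. In this proof $\|\cdot\|$ is the supremum norm on $\R^d$, and all constants depend only on $v_1,\dots,v_N$. Put $H_t=G*\varphi_{tI}$. This field is bounded and nonzero, and $H_t(x)=t^{-1/2}H_1(x/\sqrt t)$. Multiply $G$ by a positive number so that $\|H_1\|=1$. Since $H_t=H_{t/2}*\varphi_{tI/2}$,
\begin{equation}\label{Pr.eq1}
\|H_t\|=t^{-1/2},\qquad\|DH_t\|\le C/t .
\end{equation}
For $d\ge3$ we have $DH_1=(DG)*\varphi_I$, as explained in the Appendix. Hence $\tr(\Sigma\,DH_1)\ge0$ for $\Sigma\in\cK$. The assumption on $\cK$ and \eqref{Pr.eq1} now give
\begin{equation}\label{Pr.eq2}
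v_k'\,DH_1\,v_k\ge-C\ve,\qquad 1\le k\le N .
\end{equation}

Fix $M\ge2$, and let $\nu_k$ be the uniform law on $\{sv_k:0\le s\le M\}$. For a set $J$ of indices of linearly independent vectors, let $\nu_J$ be the convolution of the $\nu_k$, $k\in J$. In particular $\nu_\emptyset$ is the unit mass at zero. Put $U_J=H_1*\nu_J$.

Inequality \eqref{Pr.eq2} also holds for $U_J$. Thus $f=v_k'U_J$ satisfies
$$
f(x-sv_k)-C\ve M\le f(x)\le f(x+sv_k)+C\ve M,\qquad 0\le s\le M .
$$
The averages over $s$ of $f(x-sv_k)$ and $f(x+sv_k)$ are both values of $f*\nu_k$. Consequently
\begin{equation}\label{Pr.eq3}
\|v_k'U_J\|\le C\|U_J*\nu_k\|+C\ve M .
\end{equation}

Let $|J|<d$ and $V_J=\operatorname{span}\{v_j:j\in J\}$. The vectors $v_k$ lying in $V_J$ do not span $\R^d$. By the complement property, those outside $V_J$ do. Using \eqref{Pr.eq3} for the latter, we get
$$
\|U_J\|\le C\max_{k:\,v_k\notin V_J}\|U_{J\cup\{k\}}\|+C\ve M .
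$$
Starting from $J=\emptyset$ and applying this $d$ times, we arrive at
\begin{equation}\label{Pr.eq4}
1\le C\max_{|J|=d}\|H_1*\nu_J\|+C\ve M .
\end{equation}

For $|J|=d$, the law $\nu_J$ is uniform on a nondegenerate parallelepiped dilated by $M$. The distributional gradient of its density has total variation at most $C/M$. The heat equation gives
$$
H_1=H_{M^2}-\frac12\int_1^{M^2}\sum_{i=1}^d\partial_i^2H_t\,dt .
$$
Convolve with $\nu_J$, move one derivative onto $\nu_J$, and use \eqref{Pr.eq1}. This yields
$$
\|H_1*\nu_J\|\le\frac1M+\frac CM\int_1^{M^2}\frac{dt}t\le\frac{C\ln M}M .
$$
So \eqref{Pr.eq4} implies $1\le CM^{-1}\ln M+C\ve M$. This is false if we first take $M$ large and then $\ve$ small. \qed

\subsection{Proof of Corollary \ref{Co.2}}

Without the complement property $\cK_\kappa$ has an uncorrelated pair, and Theorem~\ref{Th.2} applies. With it, Theorem~\ref{Th.3} applies for large $\kappa$ to the matrices $\sum_lv_lv_l'+(\kappa-1)v_kv_k'$. The single matrix in $\cK_1$ has an uncorrelated pair, so $\cK_1$ is improvable. Improvability passes to subsets and is stable under small perturbations. The values of $\kappa$ for which it holds therefore form an interval $[1,\kappa_*)$ with $1<\kappa_*<\infty$. \qed

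\subsection{Proof of Theorem \ref{Th.4}}

Take $2d-1$ vectors, any $d$ of which are linearly independent. They have the complement property. By Theorem~\ref{Th.3}, the $2d-1$ matrices $v_kv_k'+\ve I$ form a set that is not improvable. This proves the upper bound.

For the lower bound we use a construction of Hopf \cite{Ho}, whose connection with phase retrieval is developed in \cite{WX}. Suppose that $\cK$ is not improvable, and choose a basis $\Sigma_1,\dots,\Sigma_m\in\cK$ of its span. By Theorem~\ref{Th.2} these matrices have no uncorrelated pair. On the ellipsoid $\sum_kx'\Sigma_kx=1$ consider the map
$$
\Phi(x)=(x'\Sigma_1x,\dots,x'\Sigma_mx).
$$
It takes values in an affine hyperplane of $\R^m$. If $\Phi(x)=\Phi(y)$, then $(x-y)'\Sigma_k(x+y)=0$ for all $k$, so $x=\pm y$. The differential $z\mapsto(2x'\Sigma_kz)_k$ is injective for the same reason. Thus $\Phi$ embeds $\R\mathrm P^{d-1}$ smoothly in $\R^{m-1}$, and $m\ge e(d)+1$.

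It remains to quote two facts from topology. If $p\ge2$ is a power of two, then $\R\mathrm P^p$ does not embed smoothly in $\R^{2p-1}$ \cite[\S11]{MS}. This gives $m(d)=2d-1$ for $d=p+1$. Next, let $s(l)$ be the number of ones in the binary expansion of $l$. Then $\R\mathrm P^{2(l+s(l)-1)}$ does not immerse in $\R^{4l-2s(l)}$ \cite{Da}. For large $d$ take $l=\lfloor(d-1)/2\rfloor-\lceil\log_2d\rceil$. Since $s(l)\le\log_2d$, this projective space is a submanifold of $\R\mathrm P^{d-1}$. Hence $e(d)\ge2d-6\log_2d-8$. \qed

\subsection{Proof of Corollary \ref{Co.3}}

Sufficiency is Theorem~\ref{Th.2}. Suppose that $\cL$ has no uncorrelated pair. It is enough to find vectors with the complement property such that $v_kv_k'\in\cL$. Theorem~\ref{Th.3} then applies to the matrices $v_kv_k'+\ve\sum_lv_lv_l'$ for small $\ve$. If $\cL$ is spanned by matrices of rank one, any finite spanning set of them supplies such vectors.

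Let $d=3$. The space $\cL$ has a basis of positive definite matrices, so the embedding in the preceding proof gives $\dim\cL\ge5$. If $\dim\cL=6$, then $\cL$ is spanned by matrices of rank one. Otherwise $\cL=\{\Sigma:\tr(B\Sigma)=0\}$ for a nonzero symmetric $B$. This matrix is indefinite, because $\cL$ contains a positive definite matrix. If $B$ had rank two, it would equal $wz'+zw'$, and $(w,z)$ would be an uncorrelated pair. So $v'Bv=0$ is a nondegenerate real conic. No three distinct points of it are collinear, and any five of them give the required vectors. \qed

\subsection{Proof of Corollary \ref{Co.4}}

(a) For wide-sense stationary increments, $\E I_n(f)I_n(h)$ is unchanged when both functions are reflected by $t\mapsto n-t$. This is immediate for step functions and extends to $L_2$ by continuity. The reflection fixes $\phi_1$ and changes the sign of $\phi_3$. Hence the first and third coefficients are uncorrelated. Apply Theorems~\ref{Th.2} and~\ref{Th.1} to the first three coefficients.

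(b) We have $I_n(f)=\int_0^n(Tf)(s)\,du_s$, where $Tf(s)=f(s)+a\int_s^ne^{a(t-s)}f(t)\,dt$. For $f(t)=e^{i\omega t}$ with $\omega\in2\pi\mathbb Z\setminus\{0\}$,
$$
Tf(s)=\frac{i\omega e^{i\omega s}+ae^{a(n-s)}}{a+i\omega}.
$$
The function $ae^{a(n-s)}$ is bounded in $L_1[0,n]$ and in $L_2[0,n]$, uniformly in $n$ and $a$. The covariance matrix of $(\wh\theta_2,\wh\theta_3,\wh\theta_4)$ is therefore
$$
\frac{\E u_1^2}{n}\Big(\operatorname{diag}(\beta_1,\beta_1,\beta_2)+O(n^{-1})\Big),\qquad\beta_j=\frac{4\pi^2j^2}{4\pi^2j^2+a^2},
$$
uniformly in $-a_{\max}\le a\le0$. These diagonal matrices form an improvable set by Theorem~\ref{Th.2}. By stability, so do the true covariances when $n\ge n_0(a_{\max})$. The functions $T\phi_j$ are bounded, so the fourth moments are bounded and $\mathbf H_1)$ holds. Theorem~\ref{Th.1} completes this case.

(c) The indicators of $[0,1/2)$ and $[1/2,1)$ lie in the span of the first two Haar functions. They give an uncorrelated pair, and Theorems~\ref{Th.2} and~\ref{Th.1} apply.

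For the last assertion choose distinct points $t_1,\dots,t_{2d+1}$ in $(0,1)$ and put $v_k=(\phi_j(t_k))_{j\le d}$. A nonzero combination of the first $d$ trigonometric functions has at most $d$ zeros in $[0,1)$. Any $d+1$ of the vectors $v_k$ thus span $\R^d$, and the complement property holds. Take $\sigma^2$ to be $1$-periodic, equal to $\kappa$ on $[t_k,t_k+\kappa^{-1/2}]$ and to $1$ on the rest of the period. The corresponding covariance matrix satisfies $n\kappa^{-1/2}\Sigma\to v_kv_k'$ as $\kappa\to\infty$, and the left side does not depend on $n$. The noise is Gaussian, so Theorems~\ref{Th.3} and~\ref{Th.1} apply. \qed

\appendix
\section{Appendix}

\subsection{Smoothing a homogeneous field}

Let $d\ge3$ and let $G$ be smooth and homogeneous of degree $-1$. Then $|DG(x)|\le C|x|^{-2}$ is locally integrable. Integration by parts outside the ball of radius $r$ leaves a boundary term $O(r^{d-2})$. So the pointwise derivative of $G$ is also its distributional derivative on $\R^d$.

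The following lemma adapts the expansion argument of Stein \cite{St}.

\begin{lemma}\label{Le.A}
Assume $\mathbf H_1)$ and let $\cK(\cQ)$ be improvable. There are a bounded smooth field $F$ and constants $c_1,c_2>0$ such that, for all $\theta\in\R^d$ and $Q\in\cQ$,
$$
\E_Q\eta'F(\theta+\eta)\ge\frac{c_1}{1+|\theta|^2},\qquad
\E_Q|F(\theta+\eta)|^2\le\frac{c_2}{1+|\theta|^2}.
$$
\end{lemma}

\begin{proof}
Take $G$ as in \eqref{Cr.1}. By compactness, $\tr(\Sigma\,DG(x))\ge c|x|^{-2}$ for $\Sigma\in\cK(\cQ)$. Let $\rho$ be a smooth probability density supported in the unit ball. For $b\ge1$ put $\rho_b(x)=b^{-d}\rho(x/b)$ and $F=G*\rho_b$. Homogeneity gives $F(x)=b^{-1}(G*\rho)(x/b)$. Hence, with constants independent of $b$,
$$
\tr(\Sigma\,DF(x))\ge\frac c{(b+|x|)^2},\qquad|D^kF(x)|\le\frac C{(b+|x|)^{1+k}},\quad k=0,1,2 .
$$

Put $s=b+|\theta|$. For every $z\in\R^d$,
$$
|F(\theta+z)-F(\theta)-DF(\theta)z|\le\frac{C|z|^2}{bs^2},\qquad
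|F(\theta+z)|^2\le\frac C{s^2}\Big(1+\frac{|z|^2}{b^2}\Big).
$$
If $|z|\le s/2$, these bounds follow from Taylor's formula and from $b+|\theta+tz|\ge s/2$ for $0\le t\le1$. If $|z|>s/2$, they follow from $|F|\le C/b$ and $|DF(\theta)z|\le C|z|/s^2$.

Since $\E_Q\eta=0$, we conclude that
$$
\E_Q\eta'F(\theta+\eta)\ge\tr(\Sigma_QDF(\theta))-\frac{C\,\E_Q|\eta|^3}{bs^2}\ge\frac{c-C/b}{s^2},
$$
and that $\E_Q|F(\theta+\eta)|^2\le C/s^2$. Fixing $b$ large enough proves the lemma.
\end{proof}

\end{document}
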